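# Propositional Independence and Forgetting: A Classification by Constraint Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Liberatore, and Marquis (2003) proved that deciding whether a formula depends on a literal or on a variable is NP-complete, and that comparing two formulas after forgetting is $\Pi_2^p$-complete. We determine which constraints cause this hardness. For every finite constraint language over every finite domain, with literals of the form $x\neq a$, each dependence problem is in P or NP-complete, according to a decidable criterion. On the Boolean domain we list the tractable languages. They go beyond Schaefer's four classes, and they differ for literals and for variables. For every finite Boolean language, we also show that equivalence after literal forgetting is in P, coNP-complete, or $\Pi_2^p$-complete, which extends the known classification for variable forgetting. The new ingredient is a polynomial-time test for systems of parity equations, for which the corresponding entailment problem is coNP-complete.

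## 1. Introduction

This section explains the question, delimits it, and summarizes the answers.

### 1.1 Motivations

A knowledge base may mention a variable without constraining it, or constrain variables that no query will use. Detecting the first situation is the problem of *independence*. Removing the unused variables is the problem of *forgetting*. Lang, Liberatore, and Marquis (2003) studied both, refined them from variables to literals, and established three negative results:

1. Formula-literal (FL) and formula-variable (FV) dependence are NP-complete (their Proposition 10).
2. Equivalence after forgetting literals or variables is $\Pi_2^p$-complete (their Proposition 24).
3. Forgetting has no polynomial-size representation unless $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$ (their Proposition 23).

These statements concern arbitrary formulas, whereas a given application usually employs a few types of constraints. One would like to know whether the hardness persists for those types. Proposition 11 of the same paper gives a sufficient condition for tractable dependence, which requires clausal entailment to be tractable. We shall see that this requirement is not necessary.

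### 1.2 Scope of the Paper

Following Schaefer (1978), we fix a finite set $\Gamma$ of relations and consider conjunctions of constraints over $\Gamma$. Constants and equality are not assumed to be available.

Dependence is treated over all finite domains. Literals have the form $x\neq a$, as is usual for clauses over non-Boolean variables (Kullmann, 2011). On $\{0,1\}$ these are the ordinary literals. The classifications for forgetting concern the Boolean domain only.

### 1.3 Contribution and Organization of the Paper

Section 2 fixes the notation and states the published results that we use.

Section 3 contains the main result, which replaces the NP-completeness theorem for dependence by a dichotomy covering every finite language (Proposition 2). The proof reduces the question to the theorem of Bulatov (2017) and Zhuk (2020). We then describe the Boolean boundary explicitly (Propositions 3 and 4). Dependence can be tractable while entailment is coNP-complete, and it can be NP-complete while satisfiability is trivial.

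Section 4 deals with forgetting. We give a normal form that decides equivalence of affine formulas after literal forgetting in polynomial time (Proposition 5). It yields a trichotomy for all finite Boolean languages (Proposition 6). The special case of variable forgetting, and with it the lower bounds, was classified by Bova, Chen, and Valeriote (2012). Proposition 7 shows that tractability for literals does not follow from tractability for variables in general. Proposition 8 gives, for each finite Boolean language, a necessary and sufficient condition for forgetting to have polynomial size.

Section 5 discusses related work and the remaining questions, and Section 6 concludes. Proofs are in Appendix A, and Appendix B is a glossary.

## 2. Preliminaries

We need some vocabulary from constraint satisfaction and two known classifications.

### 2.1 Constraint Languages

Let $D$ be a finite domain with at least two elements, and $PS$ a finite set of variables. An *interpretation* is a map $\omega:PS\to D$. We write $\omega[x\leftarrow a]$ for the result of resetting $x$ to $a$. A *literal* is a condition $x\neq a$, and a *clause* is a disjunction of literals. The set of all literals on the variables of $V$ is $L_V$. When $D=\{0,1\}$, we write $x$ for $x\neq0$ and $\neg x$ for $x\neq1$.

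A *language* $\Gamma$ is a finite set of nonempty relations on $D$. A *constraint* is an atom $R(x_1,\ldots,x_k)$ with $R\in\Gamma$, in which variables may be repeated. A *$\Gamma$-formula* $\Sigma$ is a finite conjunction of constraints. Its set of variables is $Var(\Sigma)$, and its size $|\Sigma|$ counts occurrences of variables. The satisfiability problem for $\Gamma$-formulas is $\mathrm{CSP}(\Gamma)$.

An operation $f:D^m\to D$ is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is closed under coordinatewise application of $f$. Unary polymorphisms are *endomorphisms*. They map models to models. The language is *$c$-valid* if each of its relations contains $(c,\ldots,c)$.

A Boolean language is *Horn*, *dual Horn*, *bijunctive*, or *affine* if all its relations are conjunctions of, respectively, Horn clauses, dual Horn clauses, clauses with at most two literals, or linear equations over $\mathbb F_2$. Equivalently, it has $\wedge$, $\vee$, majority, or $x\oplus y\oplus z$ as a polymorphism. It is *Schaefer* if it has one of these four properties.

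We call a Boolean language *narrow* in each of the following cases:

- it is bijunctive;
- all its relations are conjunctions of implications $x\Rightarrow y$, unit clauses, and negative clauses;
- all its relations are conjunctions of implications, unit clauses, and positive clauses.

### 2.2 Computational Complexity

Completeness refers to polynomial-time many-one reductions, and $\Gamma$ is never part of the input. The class $\mathsf{NC}^1/\mathsf{poly}$ consists of the problems that have propositional formulas of polynomial size. The class $\oplus\mathsf L$ is parity logarithmic space.

A *Siggers operation* is a 4-ary operation satisfying $s(a,r,e,a)=s(r,a,r,e)$ for all $a,r,e\in D$.

**Fact 1 (Bulatov, 2017; Zhuk, 2020)** *If $\Gamma$ has a Siggers polymorphism, then $\mathrm{CSP}(\Gamma)$ is in* P. *Otherwise it is* NP-*complete.*

For this form of the criterion, see Barto, Krokhin, and Willard (2017).

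**Fact 2 (Post, 1941; Schaefer, 1978)** *Let $\Gamma$ be Boolean.*

1. *If $\Gamma$ is Schaefer, satisfiability of a $\Gamma$-formula conjoined with literals is in* P.
2. *If $\Gamma$ is not Schaefer, every polymorphism has the form $e(x_i)$ for an endomorphism $e$.*
3. *If $\Gamma$ is Horn and not narrow, every polymorphism is a constant or a conjunction of some of its arguments.*
4. *If $\Gamma$ is affine and not narrow, every polymorphism is an affine function over $\mathbb F_2$.*

Items 2–4 are read off Post's lattice, using the clausal descriptions of Creignou, Kolaitis, and Zanuttini (2008).

## 3. Formula-Literal and Formula-Variable Independence

We first trace every dependence back to a single constraint. The complexity of dependence is then governed by finitely many tuples attached to $\Gamma$.

### 3.1 Sensitive Tuples

**Definition 1 (dependence)** *Let $A\subseteq D$. A formula $\Sigma$ is $A$-dependent on $x$ if there are a model $\omega$ of $\Sigma$ and a value $a\in A$ such that $\omega[x\leftarrow a]\not\models\Sigma$.*

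- *$\Sigma$ is* Lit-dependent *on the literal $x\neq a$ if it is $\{a\}$-dependent on $x$.*
- *$\Sigma$ is* Var-dependent *on $x$ if it is $D$-dependent on $x$.*

On the Boolean domain these are the notions of Lang et al. (2003, Propositions 6 and 7). On any domain, $\Sigma$ is Lit-independent from $x\neq a$ exactly when it is equivalent to a set of clauses avoiding that literal. Indeed, such clauses remain true when $x$ is reset to $a$. Conversely, exclude each countermodel $\omega$ by the clause $\bigvee_y y\neq\omega(y)$; independence allows $x\neq a$ to be deleted from these clauses.

Given a $\Gamma$-formula and a set of literals, FL DEPENDENCE asks whether the formula depends on some of them, and FULL FL DEPENDENCE whether it depends on all of them. FV DEPENDENCE and FULL FV DEPENDENCE are the same questions for variables. VAR-SIMPLIFIED FORMULA asks whether $\Sigma$ depends on every variable of $Var(\Sigma)$.

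**Definition 2 (sensitive tuples)** *A* pattern *$C(x,\bar y)$ is a constraint with a distinguished variable $x$ occurring in it, where $\bar y=(y_1,\ldots,y_r)$ lists its other variables without repetition. Its set of $A$-sensitive tuples is*
$$S_A(C)=\{t\in D^r\mid C(b,t)\text{ holds for some }b\in D\text{, and }C(a,t)\text{ fails for some }a\in A\}.$$

The case $r=0$ is allowed. Up to renaming, a language has finitely many patterns.

**Proposition 1** *A $\Gamma$-formula $\Sigma$ is $A$-dependent on $x$ if and only if it has a constraint $C(x,\bar y)$ and a model $\omega$ such that $\omega(\bar y)\in S_A(C)$.*

It is not necessary to try every sensitive tuple. Write $t\preceq t'$ if some endomorphism of $\Gamma$ maps $t$ to $t'$. Call $t\in S$ *maximal in $S$* if $t\preceq t'$ and $t'\in S$ imply $t'\preceq t$. Let $\Gamma_t$ be $\Gamma$ together with the unary relations $\{t_1\},\ldots,\{t_r\}$.

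**Definition 3 (tame language)** *$\Gamma$ is $A$-tame if $\Gamma_t$ has a Siggers polymorphism for every pattern $C$ and every $t$ maximal in $S_A(C)$. It is* Lit-tame *if it is $\{a\}$-tame for every $a\in D$. It is* Var-tame *if it is $D$-tame.*

Both properties can be decided by a finite search.

**Example 1** *Let $\Gamma$ consist of the Boolean relation $x+y=z$, with integer addition. The $\{0,1\}$-sensitive values of $(y,z)$ are $00$, $01$, and $11$. The constant $0$ is an endomorphism, so only $00$ is maximal.*

### 3.2 Complexity Results

**Proposition 2 (dichotomy for FL/FV-dependence)** *Let $\Gamma$ be a finite language over a finite domain.*

1. FL DEPENDENCE *and* FULL FL DEPENDENCE *are in* P *if $\Gamma$ is Lit-tame, and are* NP-*complete otherwise.*
2. FV DEPENDENCE *and* FULL FV DEPENDENCE *are in* P *if $\Gamma$ is Var-tame, and are* NP-*complete otherwise.*

*In the hard cases, hardness holds for a single literal or variable that occurs in a single constraint.*

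On the Boolean domain there is just one source of tractability outside Schaefer's classes: every dependence of a constraint may already be visible at a constant interpretation.

**Definition 4 (transparent language)** *A Boolean language $\Gamma$ is $A$-transparent if every nonempty set $S_A(C)$ contains a tuple $(c,\ldots,c)$ such that $\Gamma$ is $c$-valid. It is* Lit-transparent *if this holds for $A=\{0\}$ and for $A=\{1\}$. It is* Var-transparent *if this holds for $A=\{0,1\}$.*

Transparency amounts to closure properties of the relations. To state them, identify a Boolean tuple with the set of coordinates where it is 1.

**Proposition 3** *Let $\Gamma$ be a Boolean language that is not Schaefer.*

1. *$\Gamma$ is Lit-transparent if and only if it is 0-valid and 1-valid, and each relation is closed under unions of two disjoint tuples and under intersections of two tuples that together cover all coordinates.*
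2. *$\Gamma$ is Var-transparent if and only if the following holds for each $R\in\Gamma$ and each nonempty set $X$ of coordinates. If flipping $X$ in $(c,\ldots,c)$ gives a tuple of $R$ whenever $\Gamma$ is $c$-valid, then so does flipping $X$ in any tuple of $R$ that is constant on $X$.*

If $\Gamma$ is 0-valid but not 1-valid, item 2 says that the relations are closed under disjoint unions and under differences of nested tuples. These are the 0-valid *weakly separable* relations, introduced by Marx (2005) in parameterized complexity.

**Proposition 4 (the Boolean boundary)** *Let $\Gamma$ be a finite Boolean language.*

1. FL DEPENDENCE *and* FULL FL DEPENDENCE *are in* P *if $\Gamma$ is Schaefer or Lit-transparent, and are* NP-*complete otherwise.*
2. FV DEPENDENCE, FULL FV DEPENDENCE, *and* VAR-SIMPLIFIED FORMULA *are in* P *if $\Gamma$ is Schaefer or Var-transparent, and are* NP-*complete otherwise.*

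### 3.3 Discussion

Clausal entailment is coNP-complete for every Boolean language that is not Schaefer; Lemma 1 in the appendix gives a reduction. Unless $\mathsf P=\mathsf{NP}$, the sufficient condition of Lang et al. (2003) therefore covers none of these languages. The following examples separate the boundaries for entailment, FL-dependence, FV-dependence, and satisfiability.

**Example 2** *Consider the Boolean relation $x_1+x_2=y_1+y_2$, with integer addition. It has six tuples, so it is not affine. It contains $1010$, $1001$, and $0000$, but neither $1000$ nor $1011$, so it is not Horn, bijunctive, or dual Horn. It is closed under complements and disjoint unions, hence Lit-transparent. All four dependence problems are in* P.

**Example 3** *The relation $x+y=z$ equals $\{000,101,011\}$. It has three tuples and omits $001$ and $111$, so it is not Schaefer. It is Var-transparent, but it is not 1-valid. Thus* FV DEPENDENCE *is in* P *and* FL DEPENDENCE *is* NP-*complete.*

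**Example 4** *Add $x\Rightarrow z$ to the preceding language. Every formula is still satisfiable. The nested tuples $01$ and $11$ of the new relation have the forbidden difference $10$. Hence* FV DEPENDENCE *becomes* NP-*complete.*

The relation $x\Rightarrow z$ is a projection of $x+y=z$, so the last two languages have the same polymorphisms. Unless $\mathsf P=\mathsf{NP}$, polymorphisms alone do not determine the complexity of FV-dependence. This is why Definition 3 refers to patterns.

## 4. Forgetting

We now compare formulas after forgetting, and then consider the size of the result. The domain is Boolean unless stated otherwise.

### 4.1 Definitions and Properties

It is convenient to name the literals that are retained.

**Definition 5 (Lit-equivalence, Var-equivalence)** *$Keep(\Sigma,L)$ is the conjunction of all clauses over $L$ entailed by $\Sigma$. We write $\Sigma\equiv_L\Phi$ if $Keep(\Sigma,L)\equiv Keep(\Phi,L)$.* LIT-EQUIVALENCE *is the problem of deciding this relation.* VAR-EQUIVALENCE *is its restriction to sets of the form $L=L_V$.*

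By Proposition 19 of Lang et al. (2003), $Keep(\Sigma,L)$ is the result of forgetting all literals outside $L$. An interpretation $\omega$ falsifies it exactly when $\Sigma$ entails the disjunction of the literals of $L$ that are false in $\omega$. Therefore
$$\omega\models Keep(\Sigma,L)\iff \Sigma\wedge\bigwedge\{\neg l\mid l\in L,\ \omega\not\models l\}\text{ is satisfiable}.\tag{1}$$
In particular, $Keep(\Sigma,L_V)$ describes the projection of the models of $\Sigma$ onto $V$. The definition and (1) apply over any domain.

An *affine formula* is a system of linear equations over $\mathbb F_2$, of any lengths. Forgetting variables in it is Gaussian elimination (see Zanuttini, 2003). Forgetting literals leaves the affine class: keeping only $a$ and $b$ in $a\oplus b=1$ gives $a\vee b$. Nevertheless, the result has a canonical affine representative.

**Definition 6 (affine normal form)** *Let $\Sigma$ be affine and let $L$ be a set of literals. Let $u$ list the variables with both literals in $L$. Let $v$ list the truth values of the literals of $L$ whose negation is not in $L$. If $\Sigma$ is unsatisfiable, put $N_L(\Sigma)=false$. Otherwise construct $N_L(\Sigma)$ as follows.*

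1. *Eliminate the variables with no literal in $L$. Write the remaining system as*
$$u\in U,\qquad Mv=b(u),$$
*where $U$ is an affine space, $b$ is an affine map, and $M$ is in reduced row echelon form without zero rows.*
2. *Form the bipartite graph joining a row and a column of $M$ when their entry is 1. Its components split the system into blocks $M_jv_j=b_j(u)$. A zero column forms a block without rows.*
3. *Call a block* null *if $b_j(u)=0$ for all $u\in U$; this includes blocks without rows. Add the equations $v_j=0$ for every null block.*

Each step takes polynomial time by linear algebra.

**Proposition 5** *For affine formulas, $\Sigma\equiv_L\Phi$ if and only if $N_L(\Sigma)\equiv N_L(\Phi)$. Hence* LIT-EQUIVALENCE *of affine formulas is in* P.

**Example 5** *Let $\Sigma=(a\oplus b=1)\wedge(c\oplus d=0)$, $\Phi=(a\oplus b=1)$, and $L=\{a,b,c,d\}$. Both normal forms are equivalent to $(a\oplus b=1)\wedge\neg c\wedge\neg d$, so $\Sigma\equiv_L\Phi$.*

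When the list $u$ is empty, Proposition 5 is an algorithmic form, for binary matroids, of a theorem of Lehman (1964): the circuits through one element determine a connected matroid. Our proof also handles retained variables, which make the right-hand side vary.

### 4.2 Complexity Results

**Proposition 6 (trichotomy for Lit-equivalence)** *For a finite Boolean language $\Gamma$,* LIT-EQUIVALENCE *is*

1. *in* P *if $\Gamma$ is narrow or affine;*
2. coNP-*complete if $\Gamma$ is Horn or dual Horn but is neither narrow nor affine;*
3. *$\Pi_2^p$-complete if $\Gamma$ is not Schaefer.*

*The lower bounds already hold for* VAR-EQUIVALENCE.

An equivalence test usually consists of two entailment tests. For affine formulas this approach is intractable. Moreover, the agreement between literals and variables in Proposition 6 does not extend to all finite domains, unless $\mathsf P=\mathsf{NP}$.

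**Proposition 7**

1. *Deciding $Keep(\Sigma,L)\models Keep(\Phi,L)$ for affine $\Sigma$ and $\Phi$ is* coNP-*complete.*
2. *There is a language on four elements for which* VAR-EQUIVALENCE *is in* P *and* LIT-EQUIVALENCE *is* coNP-*complete.*

Say that $\Gamma$ has *polysize literal forgetting* if every $Keep(\Sigma,L)$, with $\Sigma$ a $\Gamma$-formula, has an equivalent propositional formula of size bounded by a fixed polynomial in $|\Sigma|$. *Polysize variable forgetting* is the same property for sets $L=L_V$.

**Proposition 8 (size of forgetting)** *Every narrow language has polysize literal forgetting. A finite Boolean language that is not narrow has it if and only if*

1. *$\oplus\mathsf L\subseteq\mathsf{NC}^1/\mathsf{poly}$, when the language is affine;*
2. *$\mathsf P\subseteq\mathsf{NC}^1/\mathsf{poly}$, when it is Horn or dual Horn;*
3. *$\mathsf{NP}\subseteq\mathsf{NC}^1/\mathsf{poly}$, when it is not Schaefer.*

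*The same holds for variable forgetting, except that it is always polysize for affine languages.*

The inclusion in item 3 implies $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$, so this result contains Proposition 23 of Lang et al. (2003). For unrestricted formulas, the equivalence in item 3 is a standard consequence of the Cook–Levin construction.

## 5. Other Related Work and Further Extensions

We compare our results with the nearest classifications and indicate what they leave open.

### 5.1 Other Related Work

#### 5.1.1 Structural properties of constraints

Bordeaux, Cadoli, and Mancini (2008) call a value $a$ *fixable* for $x$ when the formula is Lit-independent from $x\neq a$. They call $x$ *irrelevant* when the formula is Var-independent from it. They prove general hardness and give tractable cases. Proposition 2 classifies both properties for every finite language.

#### 5.1.2 Equivalence problems

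Ordinary equivalence of Boolean $\Gamma$-formulas is tractable for Schaefer languages and coNP-complete otherwise (Böhler, Hemaspaandra, Reith, & Vollmer, 2002). VAR-EQUIVALENCE is the equivalence problem for primitive positive formulas. Its Horn case goes back to Flögel, Kleine Büning, and Lettmann (1993). Bova, Chen, and Valeriote (2012, 2013) classified it for Boolean structures and proved general hardness results for finite ones. Their formulas may contain equalities, so we include short proofs of the lower bounds without equality.

#### 5.1.3 Size after forgetting

Liberatore (2020) studies whether forgetting in a given formula fits within a given size. Proposition 8 instead concerns the worst case over a language. Its complexity classes are those found for satisfiability by Allender, Bauland, Immerman, Schnoor, and Vollmer (2009).

### 5.2 Extending the Results

Several questions remain open here. On larger domains, Proposition 2 does not cover literals of the form $x=a$, and Proposition 7 suggests that LIT-EQUIVALENCE needs its own classification. On the Boolean domain, we have not classified the recognition of Lit-simplified formulas, nor the problem of verifying the exact set of literals or variables on which a formula depends.

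## 6. Concluding Remarks

Dependence has a P versus NP-complete dichotomy over every finite language, for variables and for literals $x\neq a$. The table collects the Boolean results, with "c." standing for "complete".

| Language | FL dependence | FV dependence | Lit-equivalence | Polysize literal forgetting |
|---|---|---|---|---|
| Narrow | P | P | P | always |
| Other affine | P | P | P | iff $\oplus\mathsf L\subseteq\mathsf{NC}^1/\mathsf{poly}$ |
| Other Horn or dual Horn | P | P | coNP-c. | iff $\mathsf P\subseteq\mathsf{NC}^1/\mathsf{poly}$ |
| Other Lit-transparent | P | P | $\Pi_2^p$-c. | iff $\mathsf{NP}\subseteq\mathsf{NC}^1/\mathsf{poly}$ |
| Other Var-transparent | NP-c. | P | $\Pi_2^p$-c. | iff $\mathsf{NP}\subseteq\mathsf{NC}^1/\mathsf{poly}$ |
| All others | NP-c. | NP-c. | $\Pi_2^p$-c. | iff $\mathsf{NP}\subseteq\mathsf{NC}^1/\mathsf{poly}$ |

Two consequences bear on preprocessing.

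- *Finding what is relevant can be easier than reasoning.* For Var-transparent languages outside Schaefer's classes, inspecting the constraints separately reveals all irrelevant variables, although answering clausal queries is coNP-complete.
- *Comparing can be easier than entailing.* After literal forgetting, equivalence of affine knowledge bases is in P, while entailment between them is coNP-complete.

## Appendix A: Proofs

**Proposition 1** *$\Sigma$ is $A$-dependent on $x$ if and only if $\omega(\bar y)\in S_A(C)$ for some constraint $C(x,\bar y)$ and some model $\omega$ of $\Sigma$.*

**Proof:** Let $\omega\models\Sigma$, and suppose that $\omega[x\leftarrow a]$ violates a constraint $C$, with $a\in A$. Then $C$ contains $x$, and the values $b=\omega(x)$ and $a$ show that $\omega(\bar y)\in S_A(C)$. Conversely, if $\omega(\bar y)\in S_A(C)$, then resetting $x$ to some $a\in A$ violates $C$. ◇

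**Proposition 2** *The FL problems are in* P *for Lit-tame languages, and the FV problems are in* P *for Var-tame languages. Otherwise they are* NP-*complete.*

**Proof:** All four problems are in NP, since one model and one value witness each required dependence. Each problem is a disjunction or a conjunction of tests of $A$-dependence, and contains a single such test as a special case. It therefore suffices to show that $A$-dependence is in P if $\Gamma$ is $A$-tame, and NP-hard otherwise.

- **Tractability.** For every constraint $C(x,\bar y)$ of $\Sigma$ and every $t$ maximal in $S_A(C)$, test whether $\Sigma\wedge(\bar y=t)$ is satisfiable. This is an instance of $\mathrm{CSP}(\Gamma_t)$. Only finitely many languages $\Gamma_t$ arise, and each is tractable by Fact 1.

  If a test succeeds, Proposition 1 gives dependence. Conversely, suppose that a model $\omega$ has $\omega(\bar y)\in S_A(C)$. Since $\preceq$ is a preorder on a finite set, some endomorphism $e$ maps $\omega(\bar y)$ to a tuple $t$ maximal in $S_A(C)$. The model $e\circ\omega$ makes the test for $t$ succeed.

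- **Hardness.** Choose $C$ and $t$ maximal in $S_A(C)$ such that $\Gamma_t$ has no Siggers polymorphism. We reduce from $\mathrm{CSP}(\Gamma_t)$, which is NP-hard by Fact 1.

  An instance consists of a $\Gamma$-formula $I$ and requirements $z=d$, where $d$ is an entry of $t$. If one variable is required to take two values, output a fixed negative instance. Otherwise introduce a new variable $w_d$ for each $d\in D$. Obtain $I'$ from $I$ by replacing every variable required to equal $d$ by $w_d$. With $x$ new, put
  $$\Theta=\bigwedge_{R\in\Gamma}\ \bigwedge_{(d_1,\ldots,d_k)\in R}R(w_{d_1},\ldots,w_{d_k}),\qquad \Sigma=I'\wedge\Theta\wedge C(x,w_{t_1},\ldots,w_{t_r}).$$

  Suppose that the instance has a solution. Set $w_d=d$, and give $x$ a value $b$ such that $C(b,t)$ holds. This yields a model of $\Sigma$, which is destroyed by resetting $x$ to some $a\in A$.

  Conversely, let the model $\omega$ witness that $\Sigma$ is $A$-dependent on $x$. Because of $\Theta$, the map $e(d)=\omega(w_d)$ is an endomorphism. Since $x$ occurs only in the last constraint, $e(t)\in S_A(C)$. By maximality, an endomorphism $e'$ satisfies $e'(e(t))=t$. Then $e'\circ\omega$ satisfies $I'$ and gives each $w_{t_i}$ the value $t_i$. It therefore yields a solution of the instance. ◇

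The formula $\Theta$ is the usual device for adding constants to a core (Bulatov, Jeavons, & Krokhin, 2005). Here maximality replaces the assumption that all endomorphisms are invertible.

**Proposition 3** *Outside Schaefer's classes, transparency is equivalent to the closure conditions stated in Section 3.2.*

**Proof:** A pattern places $x$ on a nonempty set $X$ of coordinates of some $R\in\Gamma$. Identifying some of its other variables does not change whether a constant tuple is sensitive. Nor can it make an empty set of sensitive tuples nonempty. We may therefore assume that the other coordinates carry distinct variables. Then:

- $S_A(C)\neq\emptyset$ if and only if, for some $a\in A$, a tuple of $R$ equal to $1-a$ on $X$ leaves $R$ when $X$ is flipped.
- If $\Gamma$ is $c$-valid, then $(c,\ldots,c)\in S_A(C)$ if and only if $1-c\in A$ and the all-$c$ tuple leaves $R$ when $X$ is flipped.

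For $A=\{0,1\}$, item 2 is now the contrapositive of Definition 4.

Take $A=\{1\}$. Some $S_A(C)$ is nonempty, since otherwise all relations would be upward closed, hence dual Horn. Only $c=0$ can witness transparency. So $\Gamma$ is $\{1\}$-transparent if and only if it is 0-valid and, whenever $X\in R$, we have $t\cup X\in R$ for every $t\in R$ disjoint from $X$. The case $A=\{0\}$ is dual, and item 1 follows. ◇

The lower bounds for Boolean languages rest on one encoding, built from the indicator construction of Jeavons, Cohen, and Gyssens (1999). Let $\Gamma$ be Boolean and not narrow. Its *basic conditions* are the always-true condition on one variable, together with:

- clauses on two or three distinct variables, if $\Gamma$ is not Schaefer;
- Horn clauses on two or three distinct variables, if $\Gamma$ is Horn;
- equations $x\oplus y\oplus z=c$ on three distinct variables, if $\Gamma$ is affine.

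Dual Horn languages are always handled by exchanging 0 and 1.

**Lemma 1** *From a nonempty conjunction $\varphi$ of basic conditions, one can construct in polynomial time a $\Gamma$-formula $Enc(\varphi)$ over $Var(\varphi)$, two new variables $p,n$, and auxiliary variables, with the following properties.*

1. *An assignment to $Var(\varphi)$ extends to a model with $(p,n)=(1,0)$ if and only if it satisfies $\varphi$.*
2. *If $\Gamma$ is Horn or is not Schaefer, the other assignments to $Var(\varphi)\cup\{p,n\}$ that extend to models are exactly the following: the all-$c$ assignment when $\Gamma$ is $c$-valid, and the complements of the assignments in item 1 when negation is an endomorphism.*
3. *If $\Gamma$ is not Schaefer, no two models differ in exactly one variable.*

**Proof:** Let $B$ be a conjunct of $\varphi$. Write its $m$ satisfying tuples as the rows of a matrix, so that $2\le m\le7$. In every case the columns are nonconstant and pairwise distinct.

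Take a variable $w_a$ for each $a\in\{0,1\}^m$. If $a$ is the column of a variable of $B$, let $w_a$ be that variable. Let $w_{1\cdots1}=p$ and $w_{0\cdots0}=n$. All other $w_a$ are private to $B$. For $R\in\Gamma$, include the constraint $R(w_{a_1},\ldots,w_{a_k})$ whenever all rows of the matrix with columns $a_1,\ldots,a_k$ belong to $R$. This gadget has constant size. Its models are exactly the maps $w_a\mapsto f(a)$ with $f$ an $m$-ary polymorphism. Let $Enc(\varphi)$ be the conjunction of the gadgets.

1. A model of $\varphi$ extends by taking, in each gadget, the projection onto the appropriate row. Conversely, if $(p,n)=(1,0)$, every $f$ fixes both constants. By Fact 2 it is a projection, a nonempty conjunction, or a sum of an odd number of arguments, according to the case. The solutions of $B$ are closed under this operation, so $B$ is satisfied.

2. If $p=n=c$, Fact 2 forces every $f$ to be the constant $c$. This is possible exactly when $\Gamma$ is $c$-valid. If $(p,n)=(0,1)$, then $f(x,\ldots,x)=\neg x$ is an endomorphism. In that case complementation exchanges these models with those of item 1.

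3. Two distinct operations of the form $e(x_i)$ differ on at least $2^{m-1}\ge2$ arguments. Two models that differ within a gadget therefore differ on at least two of its variables. ◇

In particular, $Enc(\varphi)\models\neg p\vee n$ if and only if $\varphi$ is unsatisfiable. This is the reduction mentioned in Section 3.3.

**Proposition 4** *The Boolean dependence problems are in* P *for Schaefer languages and for the corresponding transparent languages, and are* NP-*complete otherwise.* VAR-SIMPLIFIED FORMULA *behaves like* FV DEPENDENCE.

**Proof:** Membership in NP is as in Proposition 2.

- **Tractability.** For Schaefer languages, combine Proposition 1 with Fact 2(1). If $\Gamma$ is $A$-transparent, then $\Sigma$ is $A$-dependent on $x$ exactly when one of its constraints $C(x,\bar y)$ has $S_A(C)\neq\emptyset$. Indeed, a constant interpretation then supplies the model required by Proposition 1. VAR-SIMPLIFIED FORMULA is a special case of FULL FV DEPENDENCE.

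- **Hardness.** Let $\Gamma$ be neither Schaefer nor $A$-transparent. Choose a pattern $C$ violating Definition 4 and a tuple $t\in S_A(C)$. Let $z_i$ be $p$ if $t_i=1$, and $n$ otherwise. For a 3-CNF formula $\varphi$ with three distinct variables per clause, and a new variable $x$, put
  $$\Sigma=Enc(\varphi)\wedge C(x,z_1,\ldots,z_r).$$
  If $\varphi$ is satisfiable, $Enc(\varphi)$ has a model with $\bar z=t$, so $\Sigma$ is $A$-dependent on $x$. If $\varphi$ is unsatisfiable, Lemma 1 shows that every model has $p=n=c$ for some $c$ such that $\Gamma$ is $c$-valid. The value of $\bar z$ is then outside $S_A(C)$, so $\Sigma$ is not $A$-dependent on $x$.

  Finally, take $A=\{0,1\}$. If $\varphi$ is satisfiable, Lemma 1(3) shows that $\Sigma$ also depends on all its variables other than $x$. Hence $\Sigma$ is Var-simplified if and only if $\varphi$ is satisfiable. ◇

For the affine normal form we need a fact of linear algebra. Vectors over $\mathbb F_2$ are ordered coordinatewise, with $0<1$.

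**Lemma 2** *Let $M$ be a matrix over $\mathbb F_2$ in reduced row echelon form, without zero rows, whose bipartite graph is connected. If $b\neq0$, the differences of the minimal solutions of $Mv=b$ span $\ker M$.*

**Proof:** The differences lie in $\ker M$. By duality, it suffices to show that a linear form $\lambda$ that is constant on the minimal solutions lies in the row space of $M$. We use the fact that a solution supported on linearly independent columns is minimal.

Adding a row of $M$ to $\lambda$ changes its values on all solutions by the same constant. We may thus assume that $\lambda_h=0$ for every pivot column $h$. The solution supported on pivot columns is minimal, so $\lambda$ vanishes on all minimal solutions. We show that $\lambda=0$.

Suppose otherwise. Add $b$ to the graph as a new column. The graph stays connected because $b\neq0$. Take a shortest path
$$b=c_0,\ r_1,\ c_1,\ \ldots,\ r_k,\ c_k$$
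from $b$ to the set of columns $h$ with $\lambda_h=1$. Then $\lambda_{c_i}=0$ for $1\le i<k$. The path has no chord, so among $c_0,\ldots,c_k$, row $r_i$ has a 1 exactly in $c_{i-1}$ and $c_i$.

It follows that $b+c_1+\cdots+c_k$ vanishes on the rows $r_1,\ldots,r_k$. It is therefore the sum of a set $Q$ of pivot columns of other rows. The columns $c_1,\ldots,c_k$ form an invertible triangular matrix on $r_1,\ldots,r_k$, while those of $Q$ are distinct unit vectors vanishing there. Hence $\{c_1,\ldots,c_k\}\cup Q$ is linearly independent and sums to $b$. Its characteristic vector is a minimal solution on which $\lambda$ equals 1, a contradiction. ◇

**Proposition 5** *For affine formulas, $\Sigma\equiv_L\Phi$ if and only if $N_L(\Sigma)\equiv N_L(\Phi)$.*

**Proof:** Each of $\Sigma$, $Keep(\Sigma,L)$, and $N_L(\Sigma)$ is satisfiable exactly when the others are. We may thus assume that both formulas are satisfiable.

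Let $E$ be the solution set obtained in step 1 of Definition 6. By (1), the models of $Keep(\Sigma,L)$, in the coordinates $(u,v)$, form the set
$${\uparrow}E=\{(u,v)\mid (u,v')\in E\text{ for some }v'\le v\}.$$
Let $Min(E)$ consist of the points $(u,v)\in E$ with $v$ minimal for the given $u$, and let $H$ be its affine hull. Since $Min(E)=Min({\uparrow}E)$, the set ${\uparrow}E$ determines $H$. Since $Min(E)\subseteq H\subseteq E$, we also have ${\uparrow}H={\uparrow}E$. It remains to prove that $H$ is the solution set $N$ of $N_L(\Sigma)$.

A point of $E$ is minimal exactly when it is minimal in every block. The only minimal solution of a null block is zero. Hence $Min(E)\subseteq N$, and so $H\subseteq N$.

For a block $j$ that is not null, choose $u\in U$ with $b_j(u)\neq0$. Fix minimal solutions in all other blocks, and let $v_j$ range over the minimal solutions of block $j$. All the resulting points lie in $Min(E)$. By Lemma 2, the direction space of $H$ contains $\ker M_j$, padded with zeros.

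Now take any $(u,v)\in N$, and a minimal point $(u,v')$ with the same $u$. Their difference is zero on the null blocks and lies in $\ker M_j$ on every other block. Thus $(u,v)\in H$, and $H=N$.

Equivalence of the two normal forms is decided by Gaussian elimination. ◇

**Proposition 6** LIT-EQUIVALENCE *is in* P *for narrow or affine languages,* coNP-*complete for the other Schaefer languages, and $\Pi_2^p$-complete for the remaining Boolean languages.*

**Proof:**

- **Membership.** To refute equivalence, guess $\omega$ and apply (1) to both formulas. This gives membership in $\Pi_2^p$, and in coNP for Schaefer languages by Fact 2(1). The affine case is Proposition 5.

  Let $\Gamma$ be narrow, and let $w\ge2$ bound its arities. Each of the three families of clauses defining narrowness, restricted to length at most $w$, is closed under resolution. Hence all prime implicates of a $\Gamma$-formula have at most $w$ literals. It suffices to compare which clauses over $L$ of length at most $w$ are entailed, and this takes polynomial time.

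- **coNP-hardness.** Let $\Gamma$ be Horn and not narrow. For a monotone circuit $h$ whose gates have two distinct inputs, define a Horn formula $\varphi_h$ with a new variable for each node. An input node $z$ labelled $x$ gives $x\Rightarrow z$. A conjunction gate gives $z_1\wedge z_2\Rightarrow z$. A disjunction gate gives $z_1\Rightarrow z$ and $z_2\Rightarrow z$. Call the output variable $o$. Projecting $\varphi_h$ onto the input variables and $o$ gives $h\Rightarrow o$.

  We use the standard reduction to equivalence of monotone formulas (see Böhler et al., 2012, Lemma 4.3). Given a DNF formula $\psi$ on $x_1,\ldots,x_k$, obtain $g$ by replacing each $\neg x_i$ by a new variable $x_i'$. Put $f=\bigwedge_i(x_i\vee x_i')$. The minimal models of $f$ encode the assignments to $x_1,\ldots,x_k$, so $\psi$ is valid if and only if $f\equiv f\wedge g$. By Lemma 1(1, 2), this holds if and only if $Enc(\varphi_f)$ and $Enc(\varphi_{f\wedge g})$ have the same projection onto the variables $x_i,x_i',o,p,n$.

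- **$\Pi_2^p$-hardness.** Let $\Gamma$ not be Schaefer. Consider $\forall X\exists Y\,\varphi$, where $X\neq\emptyset$ and $\varphi$ is a 3-CNF formula with three distinct variables per clause. Let $\tau$ be the conjunction of the always-true conditions on the variables of $X$. By Lemma 1(1, 2), $Enc(\varphi\wedge\tau)$ and $Enc(\tau)$ have the same projection onto $X\cup\{p,n\}$ if and only if every assignment to $X$ extends to a model of $\varphi$. ◇

In the last two proofs we rewrite linear systems as equations on exactly three distinct variables, using auxiliary variables that are then forgotten. Long equations are split by naming partial sums. Short ones are padded with variables forced to zero. A variable $z$ is forced to zero by $a\oplus b\oplus c=0$, $a\oplus b\oplus d=0$, and $c\oplus d\oplus z=0$, with $a,b,c,d$ new.

**Proposition 7** *Entailment after literal forgetting is* coNP-*complete for affine formulas. On four elements,* LIT-EQUIVALENCE *can be* coNP-*complete while* VAR-EQUIVALENCE *is in* P.

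**Proof:**

1. Membership follows from (1). For hardness we give each literal occurrence its own variable, an idea also used for implication between read-once formulas (see Das & Straßburger, 2016).

   Let $\varphi$ be a 3-CNF formula. Take a variable $h$ for each literal occurrence, and let $L$ consist of the positive literals on these variables. Let $\Sigma$ say that the occurrence variables of each clause have sum 1. By (1), $Keep(\Sigma,L)$ says that at least one occurrence is selected in each clause.

   For each variable $x_i$ of $\varphi$, take a new variable $z_i$. Let $\Phi$ consist of the equations
   $$z_i=\bigoplus_{h\text{ an occurrence of }x_i}h,\qquad z_i=\bigoplus_{h\text{ an occurrence of }\neg x_i}h,\qquad\bigoplus_i z_i=1,$$
   where the first two sums range over positive and negative occurrences, respectively. Every model of $\Phi$ selects two opposite occurrences. Conversely, selecting just two opposite occurrences extends to a model. Thus $Keep(\Phi,L)$ says that two opposite occurrences are selected. The entailment holds if and only if $\varphi$ is unsatisfiable.

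2. Let $D=\mathbb F_2^2$, and write $x^1,x^2$ for the coordinates of $x$. Let $\Gamma$ consist of the four relations $x^i\oplus y^i\oplus z^i=c$. Gaussian elimination decides VAR-EQUIVALENCE. It also decides (1), since a negated literal fixes the value of a variable. Hence LIT-EQUIVALENCE is in coNP.

   Rewrite the systems of item 1 with ternary equations. Let $\Sigma^1$ impose $\Sigma$ on first coordinates, and let $\Phi^2$ impose $\Phi$ on second coordinates. Let $L'$ consist of the literals $h\neq(0,0)$ for the occurrence variables. As a function of these literals, $Keep(\Sigma^1,L')$ is $Keep(\Sigma,L)$. The two coordinates can be chosen independently, so $Keep(\Sigma^1\wedge\Phi^2,L')$ is $Keep(\Sigma,L)\wedge Keep(\Phi,L)$. Therefore $\Sigma^1\equiv_{L'}\Sigma^1\wedge\Phi^2$ if and only if $\varphi$ is unsatisfiable. ◇

**Proposition 8** *Narrow languages have polysize literal forgetting. The others have it if and only if $\mathcal C\subseteq\mathsf{NC}^1/\mathsf{poly}$, where $\mathcal C$ is $\oplus\mathsf L$, $\mathsf P$, or $\mathsf{NP}$ in the three respective cases. For variables, only the affine case changes.*

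**Proof:** For narrow $\Gamma$, the formula $Keep(\Sigma,L)$ is the conjunction of the prime implicates of $\Sigma$ over $L$. These have bounded length, so there are polynomially many. For affine $\Gamma$, forgetting variables yields a linear system of polynomial size, and each equation has a propositional formula of polynomial size.

- **Sufficiency.** By (1), deciding $\omega\models Keep(\Sigma,L)$ from $\langle\Sigma,L,\omega\rangle$ is in $\mathcal C$. In the affine case we use that solvability of linear systems over $\mathbb F_2$ is in $\oplus\mathsf L$ (Buntrock, Damm, Hertrampf, & Meinel, 1992). Variables outside $Var(\Sigma)$ can be ignored, so the input has length polynomial in $|\Sigma|$. If this problem has polynomial-size formulas, fixing the bits that encode $\Sigma$ and $L$ gives the required formula.

- **Necessity.** Fix a problem in $\mathcal C$ and an input length. We exhibit a polynomial-size conjunction $\varphi$ of basic conditions and a set $L$ such that the characteristic function is obtained from $Keep(\varphi,L)$ by substituting literals and constants for variables.

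  - For NP, use the Cook–Levin formula, padded to three distinct variables per clause, and keep its input variables.
  - For P, compute the complement by a monotone circuit $h$ in the inputs and their negations, treated as separate variables. Use $\varphi_h$ from the proof of Proposition 6, keep its inputs and $o$, and substitute 0 for $o$.
  - For $\oplus\mathsf L$, use a polynomial-size span program over $\mathbb F_2$ (Karchmer & Wigderson, 1993). This is a matrix $M$ with columns labelled by literals, and a vector $b$, such that an input is accepted exactly when $b$ is spanned by the columns with true labels. Let $\varphi$ be $Mv=b$ in ternary form, and keep the positive literals on $v$. By (1), the result says that $b$ is spanned by the columns $h$ with $v_h=1$. Substitute the labels for the $v_h$.

  By (1) and Lemma 1(1), setting $(p,n)=(1,0)$ in $Keep(Enc(\varphi),L\cup L_{\{p,n\}})$ gives $Keep(\varphi,L)$. Polysize literal forgetting for $\Gamma$ therefore implies $\mathcal C\subseteq\mathsf{NC}^1/\mathsf{poly}$. For NP and P, only whole variables were forgotten. ◇

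## Appendix B: Glossary

| Notation or term | Meaning | Place |
|---|---|---|
| $L_V$ | all literals on $V$ | Section 2.1 |
| $c$-valid, Schaefer, narrow | properties of languages | Section 2.1 |
| $A$-dependent | resetting a variable to a value of $A$ can destroy a model | Definition 1 |
| $S_A(C)$ | sensitive tuples of a pattern | Definition 2 |
| $\Gamma_t$ | $\Gamma$ with the constants occurring in $t$ | Section 3.1 |
| tame | general tractability criterion | Definition 3 |
| transparent | dependences are visible at constant models | Definition 4 |
| $Keep(\Sigma,L)$ | forgetting the literals outside $L$ | Definition 5 |
| $N_L(\Sigma)$ | affine normal form | Definition 6 |
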